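# An Explicit Representer Theorem and the Equivalent Degrees of Freedom of SVR

Claude

*Autonomous unpublished manuscript*

**Abstract**

The coefficients of Support Vector Regression (SVR) are known to satisfy a coupled system of nonlinear equations. For noisy data, an explicit approximate solution is obtained. It consists of a deterministic function plus a kernel expansion whose $i$-th coefficient depends on the $i$-th output alone. In a Huber-type metric, the relative error is of order $h^{1/4}$, where $h$ is the largest leverage of an associated ridge regression. The bound is uniform over kernels, inputs and sample sizes, contains no logarithms, and has the optimal exponent. As a consequence, the expected number of marginal support vectors is equivalent to the degrees of freedom of ridge regression. The optimism of SVR under non-Gaussian noise is also determined, without assuming that the set of marginal vectors is fixed.

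**Keywords:** representer theorem, support vector machines, Bahadur representation, degrees of freedom, leverage

## 1. Introduction

A regularized kernel estimator is a finite combination of kernel functions. With the squared loss, the coefficients are linear in the data, and the statistical properties of the estimator can be read from its hat matrix. With the ε-insensitive loss of SVR, the coefficients are known only implicitly.

Steinwart (2003) and De Vito et al. (2004) described them by subdifferential inclusions. Dinuzzo et al. (2007, Theorem 1) converted the inclusions into equations $a_i=S_i(\eta_i)$, where $S_i$ is monotone and Lipschitz and $\eta_i$ is a pseudoresidual. Dinuzzo and De Nicolao (2009) extended these equations to all convex losses. However, each pseudoresidual involves all the other unknown coefficients, so that the system remains to be solved.

This limits the statistical conclusions. The degrees of freedom of SVR equal the number $m$ of marginal support vectors (Gunter and Zhu, 2007; Dinuzzo et al., 2007), but the equations do not tell how large $m$ is. For non-Gaussian noise, the optimism formula of Dinuzzo et al. (2007, Theorem 3) requires the marginal set not to depend on the noise. If the noise is unbounded, this is possible only when the set is empty.

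Explicit approximations of nonsmooth estimators originate with Bahadur (1966) and Kiefer (1967). For the linear support vector machine, see Koo et al. (2008). Quantile regression with $\ell$ data and a growing number $p$ of regressors was studied by He and Shao (2000), Belloni et al. (2019), Pan and Zhou (2021) and Luo and Zhou (2026). The best of these remainders have order $(p/\ell)^{3/4}$ times logarithmic factors, under regularity conditions on the regressors. In reproducing kernel Hilbert spaces, related results concern smooth or smoothed losses (Hable, 2012; Shang and Cheng, 2013; Sang et al., 2022). The use of the largest leverage $h$ to describe an arbitrary design goes back to Huber (1973), whose conditions for robust regression involve both $h$ and the dimension.

Here an explicit representation is proven with only one condition on kernel and inputs, namely that $h$ is below a constant (Theorem 1). Neither the product of $h$ and the effective dimension nor $h\log\ell$ has to be small. As far as we know, this is new even for a linear kernel. The representation is then used to evaluate the degrees of freedom and the optimism (Theorem 2).

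Section 2 fixes the setting, and Section 3 derives the representation. Section 4 deals with the prediction error. Two examples are worked out in Section 5, and Section 6 concludes. A technical estimate is proven in Appendix A.

## 2. Preliminaries

Let $\mathcal H$ be the reproducing kernel Hilbert space of a positive semidefinite kernel $K$. The inputs $\mathbf x_1,\dots,\mathbf x_\ell$ are deterministic, with $K(\mathbf x_i,\mathbf x_i)>0$. For $g\in\mathcal H$, write $g_i=g(\mathbf x_i)$. The estimator is

$$\hat f=\arg\min_{f\in\mathcal H}H[f],\qquad H[f]=C\sum_{i=1}^{\ell}V(y_i-f_i)+\frac12\|f\|_{\mathcal H}^2 .$$

The loss $V\ge0$ is convex, has Lipschitz constant exactly one, and is affine on $(-\infty,-\varepsilon]$ and on $[\varepsilon,\infty)$, where $\varepsilon\ge0$. SVR corresponds to $V(r)=\max(|r|-\varepsilon,0)$. After rescaling, the Huber and quantile losses are also covered. If $\psi$ is the right derivative of $V$, then $d\psi$ is a measure on $[-\varepsilon,\varepsilon]$ with mass between 1 and 2.

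A function $f$ is the minimizer if and only if it can be written as

$$f=\sum_i a_iK(\mathbf x_i,\cdot),\qquad a_i\in C\,\partial V(y_i-f_i), \tag{1}$$

see Steinwart (2003) and De Vito et al. (2004). In particular, $|a_i|\le C$, so that $\hat f$ is a bounded function of the outputs.

The outputs are independent, with $y_i=f^0(\mathbf x_i)+v_i$, $E[v_i]=0$ and $Var[v_i]=\sigma_i^2<\infty$. The function $f^0$ need not belong to $\mathcal H$. Define the deterministic function $\bar f$ and the *population residuals* $r_i$ by

$$\bar f=\arg\min_{f\in\mathcal H}E\,H[f],\qquad r_i=y_i-\bar f(\mathbf x_i).$$

Unlike the pseudoresiduals, the $r_i$ are independent.

**Assumption 1** *There is $\kappa\ge1$ such that, for every $i$, $E[r_i^2]\le\kappa$ and $r_i$ has a density $p_i$ which, on $J=[-\varepsilon-2,\varepsilon+2]$, is $\kappa$-Lipschitz and not smaller than $1/\kappa$.*

This assumption is in force throughout. The constants denoted by $c$, or implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\kappa$. Note that $\varepsilon\lesssim1$ and that $p_i\lesssim1$ on $J$. Hence the weights

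$$w_i=\int p_i\,d\psi$$

satisfy $1/\kappa\le w_i\lesssim1$. For SVR, $w_i=p_i(\varepsilon)+p_i(-\varepsilon)$.

Endow $\mathcal H$ with the inner product

$$\langle f,g\rangle=C^{-1}\langle f,g\rangle_{\mathcal H}+\sum_i w_if_ig_i$$

and its norm $\|\cdot\|$. The corresponding reproducing kernel is the *equivalent kernel* (compare Silverman, 1984, and Shang and Cheng, 2013):

$$G(\mathbf x,\mathbf x')=C\left[K(\mathbf x,\mathbf x')-\mathbf k(\mathbf x)^T\big(\mathbf K+(C\mathbf W)^{-1}\big)^{-1}\mathbf k(\mathbf x')\right].$$

Here $\mathbf K=[K(\mathbf x_i,\mathbf x_j)]$, $\mathbf k(\mathbf x)=[K(\mathbf x_i,\mathbf x)]$ and $\mathbf W=\mathrm{diag}(w_i)$. Put $G_i=G(\mathbf x_i,\cdot)$, $\mathbf G=[G_{ij}]=[G(\mathbf x_i,\mathbf x_j)]$, $\gamma_i=G_{ii}$, and

$$h_i=w_i\gamma_i,\qquad h=\max_ih_i,\qquad d=\sum_ih_i .$$

The $h_i$ are the diagonal entries of the ridge hat matrix $\mathbf K(\mathbf K+(C\mathbf W)^{-1})^{-1}$, and $d$ is its trace. From the definition of the norm,

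$$\sum_ig_i^2\le\kappa\|g\|^2,\qquad \sum_jG_{ij}^2\le\kappa\gamma_i,\qquad 0\preceq\mathbf G\preceq\kappa I. \tag{2}$$

**Remark 1** *Assumption 1 holds for Gaussian, Laplace or finite-variance Student noise of fixed scale, provided that $\varepsilon$ and $\max_i|\bar f(\mathbf x_i)-f^0(\mathbf x_i)|$ are bounded. If the noise is symmetric, $K$ is bounded and $f^0\in\mathcal H$, the last condition holds uniformly in $C$. Indeed, $f^0$ then minimizes the expected loss, whence $\|\bar f\|_{\mathcal H}\le\|f^0\|_{\mathcal H}$.*

## 3. Sensitivity Analysis and Explicit Representation

Define

$$\xi_i=\psi(r_i)-E\psi(r_i),\qquad u=\sum_i\xi_iG_i,\qquad \delta=\hat f-\bar f,\qquad\rho=\delta-u .$$

The remainder $\rho$ will be measured by the Huber-type functional

$$\mathcal N(g)=C^{-1}\|g\|_{\mathcal H}^2+\sum_i\omega(g_i),\qquad\omega(z)=\min(z^2,|z|).$$

Set $R=E\,\mathcal N(\rho)$, which is finite. The $\xi_i$ are independent, centered and bounded by 2. Therefore (2) gives $E[u_i^4]\lesssim\gamma_i^2$, and

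$$\sum_iE|u_i|^3\lesssim\sqrt h\,d,\qquad\sum_iP(|\delta_i|\ge1)\lesssim R+\sqrt h\,d. \tag{3}$$

The first tool describes the response of a prediction to its own output. Fix $i$ and all outputs except $y_i$, and let $E_i$ and $P_i$ refer to $y_i$ alone. Denote by $\delta_i(r)$ the value of $\delta_i$ when $r_i=r$, and let

$$\theta(t)=\sup\{r:\delta_i(r)\le t\}\in[-\infty,\infty].$$

**Lemma 1**

*(a) The function $\delta_i(\cdot)$ is nondecreasing and 1-Lipschitz.*

*(b) It is constant near every $r$ with $|r-\delta_i(r)|>\varepsilon$. If $\theta(t)$ is finite, then $|\theta(t)-t|\le\varepsilon$.*

*(c) If $\theta(t)$ is finite for some $|t|\ge1$, then $P_i(|\delta_i|\ge1)\ge1/\kappa$.*

**Proof.** Let $f,f'$ be the solutions for $r_i=r,r'$, with coefficients as in (1). By monotonicity of $\partial V$,

$$\|f-f'\|_{\mathcal H}^2=\sum_j(a_j-a_j')(f_j-f_j')\le(a_i-a_i')(\delta_i(r)-\delta_i(r')).$$

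If $\delta_i(r)>\delta_i(r')$, then $a_i>a_i'$, and so $r-\delta_i(r)\ge r'-\delta_i(r')$. This proves (a).

If $|r-\delta_i(r)|>\varepsilon$, the same coefficients satisfy (1) after a small change of $r$. At a finite $\theta(t)$, the function equals $t$ and is not locally constant. This proves (b).

For (c), let $t\ge1$, the other case being symmetric. By (a) and (b),

$$\delta_i(r)\ge\min(t,\,t+r-\theta(t))\ge\min(1,r-\varepsilon).$$

Thus $\delta_i(r)\ge1$ on $[\varepsilon+1,\varepsilon+2]$. ■

Suppose that $\zeta(t)$ is a centered function of $r_i$ for each $t$, with an integrable bound independent of $t$. Since $\int_0^z\zeta(t)dt=\int\zeta(t)(1\{z>t\}-1\{t<0\})dt$, Fubini's theorem gives a form of Hoeffding's covariance identity:

$$E_i\int_0^{\delta_i}\zeta(t)\,dt=\int_{\mathbb R}E_i\big[\zeta(t)1\{r_i>\theta(t)\}\big]dt. \tag{4}$$

Only the values of $t$ with finite $\theta(t)$ contribute.

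The second tool linearizes sums evaluated at the estimate. Let $[z]$ be the projection of $z$ on $[-1,1]$, so that $\omega(z)=[z]^2+|z-[z]|$. Define

$$\rho^*=\rho-\sum_jw_j(\rho_j-[\rho_j])G_j .$$

For all $g\in\mathcal H$,

$$\langle\rho^*,g\rangle=C^{-1}\langle\rho,g\rangle_{\mathcal H}+\sum_jw_j[\rho_j]g_j,\qquad\text{whence}\quad\|\rho^*\|^2\lesssim\mathcal N(\rho). \tag{5}$$

**Proposition 1** *Let $h\le1/e$. For each $i$, let $\chi_i$ and $Y_i'(t)$, $t\in\mathbb R$, be centered, jointly measurable functions of $r_i$, and put $Y_i(z)=\int_0^zY_i'(t)dt$. Assume that*

$$|\chi_i|\le B,\qquad|Y_i(z)|\le B,\qquad|Y_i'(t)-\chi_i|\le B\min(|t|,1).$$

*Then*

$$\Big|E\sum_iY_i(\delta_i)-E\sum_i\chi_i(u_i+\rho_i^*)\Big|\lesssim B\big(\sqrt h\,d+h^{1/8}R\big).$$

The proof is in Appendix A. The main result can now be established.

**Theorem 1** *There exist $h_0>0$ and $c$, depending only on $\kappa$, such that, whenever $h\le h_0$,*

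$$\hat f(\mathbf x)=\bar f(\mathbf x)+\sum_{i=1}^{\ell}\big(\psi(r_i)-E\psi(r_i)\big)G(\mathbf x_i,\mathbf x)+\rho(\mathbf x),\qquad E\,\mathcal N(\rho)\le c\sqrt h\,d .$$

*The explicit sum $u$ satisfies $E\,\mathcal N(u)\asymp d$.*

**Proof.** The argument compares the costs of $\hat f$ and $\bar f+u$. Let

$$\mu_i(t)=E\psi(r_i-t),\qquad\xi_i(t)=\psi(r_i-t)-\mu_i(t),$$

$$D_i(z)=\int_0^z(\mu_i(0)-\mu_i(t))dt,\qquad X_i(z)=\int_0^z\xi_i(t)dt .$$

Optimality of $\bar f$ means that $C^{-1}\langle\bar f,g\rangle_{\mathcal H}=\sum_i\mu_i(0)g_i$ for all $g$. Consequently,

$$Q(g):=\frac{H[\bar f+g]-H[\bar f]}{C}=\frac{\|g\|_{\mathcal H}^2}{2C}+\sum_i\big(D_i(g_i)-X_i(g_i)\big),$$

and $\delta$ minimizes $Q$.

Each $D_i$ is convex and 2-Lipschitz. On $[-2,2]$, its second derivative $D_i''(t)=\int p_i(t+s)d\psi(s)$ is $2\kappa$-Lipschitz and at least $1/\kappa$, with $D_i''(0)=w_i$. Thus, for all $t$,

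$$|D_i(t)-\tfrac12w_it^2|\lesssim|t|^3,\qquad|D_i'(t)-w_it|\lesssim t^2,\qquad E|\xi_i(t)-\xi_i|\le2|D_i'(t)|\lesssim|t|. \tag{6}$$

The last estimate uses the monotonicity of $\psi$.

*Step 1: the cost of $u$.* Since $\sum_i\xi_iu_i=\|u\|^2$,

$$Q(u)=-\tfrac12\|u\|^2+\sum_i\big(D_i(u_i)-\tfrac12w_iu_i^2\big)-\sum_i\int_0^{u_i}(\xi_i(t)-\xi_i)dt .$$

The variable $u_i^\circ=u_i-\gamma_i\xi_i$ is independent of $r_i$, so the last integral has mean zero if it is stopped at $u_i^\circ$. By (6), the mean absolute value of the remaining part is at most

$$E\int_{|t-u_i^\circ|\le2\gamma_i}|\xi_i(t)-\xi_i|\,dt\lesssim\gamma_i(E|u_i^\circ|+\gamma_i)\lesssim\gamma_i^{3/2}.$$

Together with (3) and (6), this gives

$$EQ(u)\le-\tfrac12E\|u\|^2+c\sqrt h\,d. \tag{7}$$

*Step 2: the random part of $Q(\delta)$.* Apply (4) with $\zeta(t)=\xi_i(t)$. If $|t|\le1$ and $\theta=\theta(t)$ is finite, then $|\theta|\le\varepsilon+1$, and

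$$E_i[\xi_i1\{r_i>\theta\}]=\int P_i(r_i<\min(s,\theta))\,P_i(r_i>\max(s,\theta))\,d\psi(s)\ge\kappa^{-2}.$$

By (6), there is then a constant $c_1=c_1(\kappa)$ such that

$$E_i[\xi_i(t)1\{r_i>\theta\}]\le(1+c_1|t|)\,E_i[\xi_i1\{r_i>\theta\}].$$

Next, let $A\ge2\varepsilon+2$. For $|t|>A$, Lemma 1(b) and Chebyshev's inequality bound the integrand in (4) by $2\kappa(|t|-\varepsilon)^{-2}$. By Lemma 1(c), these values of $t$ contribute at most $8\kappa^2A^{-1}P_i(|\delta_i|\ge1)$. Define

$$Y_i'(t)=\begin{cases}(1+c_1|t|)\xi_i,&|t|\le1,\\ \xi_i(t),&1<|t|\le A,\\ 0,&|t|>A.\end{cases}$$

A second use of (4) yields

$$EX_i(\delta_i)\le EY_i(\delta_i)+8\kappa^2A^{-1}P(|\delta_i|\ge1).$$

Proposition 1 applies with $\chi_i=\xi_i$ and $B\lesssim A$. In view of (3),

$$E\sum_iX_i(\delta_i)\le E\langle u,u+\rho^*\rangle+cA\sqrt h\,d+c(Ah^{1/8}+A^{-1})R. \tag{8}$$

*Step 3: a scalar inequality.* For all real $t$ and $z$,

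$$D_i(t+z)-\tfrac12w_it^2-w_it[z]\ge\frac{\omega(z)}{4\kappa}-c|t|^3. \tag{9}$$

To see this, first let $|t|\le1$. Convexity and the lower bound on $D_i''$ give

$$D_i(t+z)\ge D_i(t)+D_i'(t)z+\frac{\omega(z)}{2\kappa}.$$

Moreover, by (6),

$$|D_i'(t)z-w_it[z]|\lesssim t^2|[z]|+|t|\,|z-[z]|\le|t|^3+|t|\,\omega(z).$$

Hence (9) holds for $|t|\le t_0$, where $t_0>0$ depends only on $\kappa$. For $|t|>t_0$, use $D_i(t+z)\ge\omega(z)/(2\kappa)-2|t|$ and $|t|+t^2\lesssim|t|^3$.

*Step 4: conclusion.* By (5) and $\delta=u+\rho$,

$$\frac{\|\delta\|_{\mathcal H}^2}{2C}+\sum_iD_i(\delta_i)-\langle u,u+\rho^*\rangle+\frac{\|u\|^2}2
=\frac{\|\rho\|_{\mathcal H}^2}{2C}+\sum_i\Big(D_i(u_i+\rho_i)-\frac{w_iu_i^2}2-w_iu_i[\rho_i]\Big).$$

By (9) and (3), the right side has expectation at least $R/(4\kappa)-c\sqrt h\,d$. Combining this with (7), (8) and $Q(\delta)\le Q(u)$, we obtain

$$\frac R{4\kappa}\le cA\sqrt h\,d+c(Ah^{1/8}+A^{-1})R .$$

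Choose first $A$ and then $h_0\le1/e$ so that the last term is at most $R/(8\kappa)$. It follows that $R\lesssim\sqrt h\,d$.

Finally, $\kappa^{-2}\le Var[\xi_i]\le1$, so that $E\|u\|^2=\sum_i\gamma_iVar[\xi_i]\asymp d$. Since $z^2-|z|^3\le\omega(z)\le z^2$, (3) gives $E\,\mathcal N(u)\asymp d$, after decreasing $h_0$ if necessary. ■

The original coefficients can be made explicit as well.

**Corollary 1** *If $h\le h_0$, any measurable choice of the coefficients in (1) satisfies*

$$E\sum_i|a_i-C\psi(r_i)|\lesssim C\sqrt{\ell d}.$$

*For SVR, the equality $a_i=C\psi(r_i)$ fails for an expected fraction $O(\sqrt{d/\ell})$ of the indices.*

**Proof.** Fix the outputs other than $y_i$, and let $s=\max\{\delta_i(\varepsilon+1),-\delta_i(-\varepsilon-1)\}\ge0$. By Lemma 1(a), $\min(s,1)\le\kappa E_i|[\delta_i]|$.

Suppose that $s<1$. If $|r_i|>\varepsilon+1$, monotonicity of $r-\delta_i(r)$ gives $a_i=C\psi(r_i)$. Otherwise $|\delta_i|\le s$. Hence, almost surely,

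$$|a_i/C-\psi(r_i)|\le\psi(r_i+s)-\psi(r_i-s),$$

and the right side has mean $O(s)$. For $s\ge1$, use the bound 2. Summing over $i$ gives the first claim, because

$$\sum_iE|[\delta_i]|\le\Big(\ell\sum_iE\big([\delta_i]^2\big)\Big)^{1/2}\lesssim\sqrt{\ell d}$$

by Theorem 1. For SVR both pointwise bounds are integers, so they also dominate $1\{a_i\ne C\psi(r_i)\}$. ■

**Remark 2** *If $h\asymp d/\ell$, Theorem 1 gives $(E\,\mathcal N(\rho)/\ell)^{1/2}\lesssim(d/\ell)^{3/4}$. This is the Bahadur rate, without logarithms, over the whole range $d=o(\ell)$. No claim is made about the maximum of the $|\rho_i|$ or about their untruncated sum of squares. Unlike the exact pseudoresidual equations, the representation uses the law of the data, through $\bar f$ and the $w_i$.*

## 4. Degrees of Freedom and Prediction Error Assessment

Let $\hat y_i=\hat f(\mathbf x_i)$. The degrees of freedom are $\sum_i\partial\hat y_i/\partial y_i$. The quadratic in-sample prediction error exceeds the mean of $\overline{err}=\ell^{-1}\sum_i(y_i-\hat y_i)^2$ by the optimism

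$$op=\frac2\ell\sum_iE[\hat y_iv_i].$$

Introduce

$$\Phi_i(r)=E[v_i1\{r_i>r\}],\qquad\tau_i=\frac1{w_i}\int\Phi_i\,d\psi .$$

Up to a shift and a normalization, $\Phi_i$ appears in Dinuzzo et al. (2007, Theorem 2). The ratio $\Phi_i/p_i$ is the Stein kernel, whose role in risk estimation is studied by Fathi et al. (2022). By Hoeffding's identity,

$$\Phi_i(r)=\int P(r_i<\min(s,r))\,P(r_i>\max(s,r))\,ds .$$

Hence $\Phi_i\ge0$, $\int\Phi_i(r)dr=\sigma_i^2$, and $\Phi_i\asymp1$ on $[-\varepsilon,\varepsilon]$. In particular, $\tau_i\asymp1$.

**Theorem 2** *If $h\le h_0$, then*

$$\sum_i\Big|E\Big[\frac{\partial\hat y_i}{\partial y_i}\Big]-h_i\Big|\lesssim h^{1/4}d,\qquad\sum_i\big|E[\hat y_iv_i]-\tau_ih_i\big|\lesssim h^{1/4}d .$$

**Proof.** Take $F_i=p_i$ for the first claim and $F_i=\Phi_i$ for the second, with $F_i(\pm\infty)=0$. In both cases $F_i\ge0$ and $\int F_i\le\kappa$. On $J$, the size and the Lipschitz constant of $F_i$ are $O(1)$. The quantity to be estimated is

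$$q_i=E\int F_i(r)\delta_i'(r)\,dr=E\int F_i(\theta(t))\,dt .$$

The two integrals agree by the substitution $t=\delta_i(r)$. For $F_i=\Phi_i$, the equality $q_i=E[\hat y_iv_i]$ is (4) with $\zeta=v_i$.

Since $0\le\delta_i'\le1$, each integral is at most $\kappa$. By Lemma 1(c), the range $|t|>1$ therefore contributes at most $\kappa^2P(|\delta_i|\ge1)$ to $q_i$. By (3) and Theorem 1, these contributions add up to $O(\sqrt h\,d)$.

Let $\tilde F_i$ be the continuous function that equals $F_i$ on $[-\varepsilon-1,\varepsilon+1]$, vanishes outside $J$, and is affine on the two remaining intervals. Put $\chi_i=-\tilde F_i'(r_i)/p_i(r_i)$ for $r_i\in J$, and $\chi_i=0$ otherwise. Then

$$|\chi_i|\lesssim1,\qquad E\chi_i=0,\qquad E[\chi_i1\{r_i>r\}]=\tilde F_i(r),\qquad E[\chi_i\xi_i]=\int F_i\,d\psi .$$

By (4) and Lemma 1(b), the range $|t|\le1$ contributes exactly $E\big(\chi_i[\delta_i]\big)$ to $q_i$.

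For deterministic signs $s_i$, apply Proposition 1 to $Y_i(z)=s_i\chi_i[z]$. With $g=\sum_is_i\chi_iG_i$,

$$\sum_is_iq_i=E\langle g,u\rangle+E\langle g,\rho^*\rangle+O(\sqrt h\,d).$$

By independence, $E\langle g,u\rangle=\sum_is_i\gamma_i\int F_i\,d\psi$ and $E\|g\|^2\lesssim d$. By (5) and Theorem 1, $|E\langle g,\rho^*\rangle|\lesssim h^{1/4}d$. Choosing $s_i$ as the sign of $q_i-\gamma_i\int F_i\,d\psi$ completes the proof. ■

For SVR, let $I_M=\{i:|y_i-\hat y_i|=\varepsilon\}$ and $m=\#I_M$.

**Corollary 2** *For SVR with $h\le h_0$,*

$$\sum_i|P(i\in I_M)-h_i|\lesssim h^{1/4}d,\qquad E[m]=d\,\big(1+O(h^{1/4})\big),$$

*and*

$$op=\frac2\ell\,E\Big[\sum_{i\in I_M}\tau_i\Big]\big(1+O(h^{1/4})\big),\qquad\tau_i=\frac{\Phi_i(\varepsilon)+\Phi_i(-\varepsilon)}{p_i(\varepsilon)+p_i(-\varepsilon)} .$$

**Proof.** By Lemma 1(b), $\delta_i'(r)=0$ when $|r-\delta_i(r)|>\varepsilon$. The same argument applies inside the tube, where the loss is constant. On the level sets $r-\delta_i(r)=\pm\varepsilon$, the Lipschitz function $r-\delta_i(r)$ has derivative zero almost everywhere. Thus $\partial\hat y_i/\partial y_i=1\{i\in I_M\}$ almost surely. The claims follow from Theorem 2 and $\tau_i\asymp1$. ■

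**Remark 3** *For a fixed marginal set, Dinuzzo et al. (2007, Theorem 3) found $op=(2/\ell)\sum_{i\in I_M}\sigma_i^2$. Corollary 2 shows that, when the set is random and the leverages are small, $\sigma_i^2$ has to be replaced by $\tau_i$. For Gaussian noise the two coincide, because $\Phi_i=\sigma_i^2p_i$.*

## 5. Examples

### 5.1 Optimality of the Remainder

Take $V(r)=|r|$, $C=1$, $f^0=0$ and standard Gaussian noise. Split the inputs into $N$ groups of odd size $n$, and let $K$ equal one within a group and zero across groups. By symmetry $\bar f=0$, so Assumption 1 holds with an absolute constant. Moreover, $w_i=w=\sqrt{2/\pi}$, $h\asymp1/n$ and $d\asymp N$.

On each group, $\hat f$ equals the sample median whenever the latter lies in $[-1,1]$, and $u=\sum\mathrm{sign}(y_i)/(nw+1)$. Kiefer (1967) proved that

$$n^{3/4}\Big(\mathrm{median}-\frac1{nw}\sum\mathrm{sign}(y_i)\Big)$$

has a nondegenerate limit law. Replacing $nw$ by $nw+1$ changes the bracket by $O_P(n^{-3/2})$. Hence, for all large $n$ and every $N$,

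$$E\,\mathcal N(\rho)\gtrsim Nn\cdot n^{-3/2}\asymp\sqrt h\,d .$$

The order of the bound in Theorem 1 is therefore optimal, however large $d$ is.

### 5.2 The $C_p$ Statistic under Non-Gaussian Noise

Consider SVR with errors having a common density $p$, and suppose that $b=\max_i|\bar f(\mathbf x_i)-f^0(\mathbf x_i)|\le1$. Since $p_i$ and $\Phi_i$ are Lipschitz on $J$, one has $\tau_i=\tau(\varepsilon)+O(b)$, where

$$\tau(\varepsilon)=\frac{E\big[|v_1|\,1\{|v_1|>\varepsilon\}\big]}{p(\varepsilon)+p(-\varepsilon)} .$$

By Corollary 2, the statistic

$$\overline{err}+\frac{2m\,\tau(\varepsilon)}\ell$$

estimates the in-sample prediction error with bias $O(h^{1/4}+b)\,op$.

For the Laplace density $p(v)=e^{-|v|}/2$, one finds $\sigma^2=2$ and $\tau(\varepsilon)=1+\varepsilon$. As $h$ and $b$ tend to zero, the ratio of the optimism to the mean of the usual penalty $2m\sigma^2/\ell$ therefore tends to $(1+\varepsilon)/2$. This factor depends on one of the parameters that $C_p$ is meant to tune.

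## 6. Concluding Remarks

The nonlinear equations of the quantitative representer theorem have been solved for noisy data, up to a remainder of optimal order. Apart from the assumption on the population residuals, only the largest ridge leverage has to be small. In this regime, the probability that a datum is marginal is on average close to its leverage. The contribution of a marginal vector to the optimism is governed by the Stein kernel of the noise at the boundary of the tube. Whether the exponent $1/4$ is also optimal in Theorem 2 is left open.

## Appendix A.

This appendix proves Proposition 1. The difficulty is that some of the $\delta_i$ may be large. It will be shown that little information is needed to locate them. Three known devices are combined: contraction (Ledoux and Talagrand, 1991, Theorem 4.12), Maurey's random rounding (Pisier, 1981), and change of measure with Gaussian perturbations (Langford and Shawe-Taylor, 2002; Russo and Zou, 2016). For Hoeffding's lemma, Rosenthal's inequality and the properties of the divergence $KL$, see Boucheron et al. (2013).

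Assume $B=1$, and put $\alpha=h^{1/4}$ and $\Lambda=\log(1/h)\ge1$. Let $S$ contain each index with probability $\alpha$, independently of the other indices and of everything else. Let $\mathcal F$ be generated by $S$ and the $r_j$ with $j\notin S$.

Say that a discrete random variable $\Theta$ has *cost* at most $\mathcal I$ if, for some fixed law $\pi$,

$$E\,KL\big(P(\Theta\in\cdot\mid\mathbf y,S)\,\|\,\pi\big)\le\mathcal I .$$

The inequality $E_PU\le KL(P\|\pi)+\log E_\pi e^U$, followed by Jensen's inequality, shows that

$$Ee^{U(\vartheta,\mathbf y,S)}\le1\ \text{ for every fixed }\vartheta\quad\Longrightarrow\quad EU(\Theta,\mathbf y,S)\le\mathcal I. \tag{10}$$

**Lemma 2** *Let $\Theta$ have cost at most $\mathcal I$. For each fixed $\vartheta$, let the random functions $\varphi_i^\vartheta$, $i\in S$, be determined by $r_i$ and $\mathcal F$ and centered given $\mathcal F$. Assume that they vanish at zero and are $L_i^\vartheta$-Lipschitz, where $L_i^\vartheta\le2$ is $\mathcal F$-measurable. Then, for every random $g\in\mathcal H$ with $E\|g\|^2<\infty$,*

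$$\Big|E\sum_{i\in S}\varphi_i^\Theta(g_i)\Big|\lesssim\big(E\|g\|^2\big)^{1/2}\Big(\mathcal I+E\sum_{i\in S}\gamma_i(L_i^\Theta)^2\Big)^{1/2}.$$

**Proof.** Fix $\vartheta$ and $\lambda>0$, condition on $\mathcal F$, and let

$$W=\sup_{f\in\mathcal H}\Big(\lambda\sum_{i\in S}\varphi_i(f_i)-16\kappa\lambda^2\|f\|^2\Big).$$

By symmetrization, $Ee^W$ does not decrease when $\varphi_i$ is replaced by $s_i(\varphi_i-\tilde\varphi_i)$. Here the $s_i$ are independent random signs and the $\tilde\varphi_i$ are independent copies.

For a 1-Lipschitz function $\varphi$ with $\varphi(0)=0$,

$$e^{a+\varphi(z)}+e^{a'-\varphi(z')}\le e^{\max(a+z,\,a'+z')}+e^{\max(a-z,\,a'-z')}.$$

Indeed, both the maximum and the sum of the two exponents are at least as large on the right. Applying this inequality to one sign at a time replaces $(\varphi_i-\tilde\varphi_i)(f_i)$ by $2L_if_i$. The supremum then equals $\mathbf s^T\mathbf M\mathbf s/(16\kappa)$, where $\mathbf M=[L_iG_{ij}L_j]_{i,j\in S}\preceq4\kappa I$.

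With an independent $\mathbf z\sim N(0,\mathbf M/(8\kappa))$,

$$Ee^W\le Ee^{\mathbf z^T\mathbf s}\le Ee^{\mathbf z^T\mathbf z/2}=\det\big(I-\mathbf M/(8\kappa)\big)^{-1/2}\le e^{\mathrm{tr}\,\mathbf M}.$$

Now (10), with $U=W-\mathrm{tr}\,\mathbf M$, gives

$$\lambda E\sum_{i\in S}\varphi_i^\Theta(g_i)\le16\kappa\lambda^2E\|g\|^2+\mathcal I+E\sum_{i\in S}\gamma_i(L_i^\Theta)^2 .$$

Optimize over $\lambda$, and repeat the argument with $-\varphi_i$. ■

**Proof of Proposition 1.**

*Step 1: rounding.* Let $o_j=\rho_j-[\rho_j]$, so that $E\sum_j|o_j|\le R$. Given $\mathbf y$, round each $h_jo_j$ independently and without bias to a neighboring integer $k_j$. Then $E[|k_j|\mid\mathbf y]=h_j|o_j|$ and $Var[k_j\mid\mathbf y]\le h_j|o_j|$. Define

$$T=\sum_jk_jG_j/\gamma_j,\qquad\tilde\rho=\rho-T .$$

One has $E[\tilde\rho\mid\mathbf y]=\rho^*$ and $E\|\tilde\rho-\rho^*\|^2\le E\sum_jw_j|o_j|$. By (5) and (2),

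$$E\|\tilde\rho\|^2\lesssim R,\qquad E\sum_i\min(T_i^2,1)\lesssim R. \tag{11}$$

Take $\pi(k)$ proportional to $\prod_jh_j^{4|k_j|}$ on $\mathbb Z^\ell$. The normalizing constant is at most $\exp(4\sum_jh_j^4)$, and $h_j\log(1/h_j)\le h\Lambda$. Hence $k$ has cost at most

$$\mathcal I_0=E\log(1/\pi(k))\lesssim h\Lambda R+h^3d. \tag{12}$$

*Step 2: decomposition.* Let $e_i=Y_i(\delta_i)-\chi_i(u_i+\tilde\rho_i)$. The quantity to be bounded is

$$E\sum_ie_i=\alpha^{-1}E\sum_{i\in S}e_i .$$

Set

$$u^{in}=\sum_{j\in S}\xi_jG_j,\qquad u^{out}=u-u^{in},\qquad g=u^{in}+\tilde\rho,\qquad b_i=u_i^{out}+T_i .$$

Then $\delta_i=b_i+g_i$ and $E\|g\|^2\lesssim\Gamma:=\alpha d+R$. Moreover,

$$e_i=\big(Y_i(u_i^{out})-\chi_iu_i^{out}\big)+\big(Y_i(b_i)-Y_i(u_i^{out})\big)+\varphi_i(g_i),$$

where $\varphi_i(z)=\int_0^z(Y_i'(b_i+t)-\chi_i)dt$.

For $i\in S$, the first term is centered given $\mathcal F$. When $k$ is replaced by a fixed vector, the second terms are independent and centered given $\mathcal F$, and bounded by $2\min(|T_i|,1)$. Hoeffding's lemma therefore permits the use of (10) with

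$$U=\lambda\sum_{i\in S}\big(Y_i(b_i)-Y_i(u_i^{out})\big)-2\lambda^2\sum_i\min(T_i^2,1),\qquad\lambda\in\mathbb R .$$

Using (11) and optimizing over $\lambda$,

$$\Big|E\sum_{i\in S}\big(Y_i(b_i)-Y_i(u_i^{out})\big)\Big|\lesssim\sqrt{R\,\mathcal I_0}. \tag{13}$$

For the third term, put $L_i=\min(|b_i|,1)+\sqrt h$. By hypothesis,

$$|\varphi_i'(t)|\le n_i(t):=L_i+\int_{\sqrt h}^11\{|t|>s\}\,ds .$$

Therefore $\varphi_i=\varphi_{i,0}+\int_{\sqrt h}^1\varphi_{i,s}\,ds$, where

$$\varphi_{i,0}(z)=\int_0^z\frac{L_i\,\varphi_i'(t)}{n_i(t)}dt,\qquad\varphi_{i,s}(z)=\int_0^z\frac{1\{|t|>s\}\,\varphi_i'(t)}{n_i(t)}dt .$$

For fixed $k$ and $i\in S$, these functions are centered given $\mathcal F$. The first is $L_i$-Lipschitz. The second is 1-Lipschitz and vanishes on $[-s,s]$.

By (2) and (11), $E\sum_{i\in S}\gamma_iL_i^2\lesssim\alpha hd+hR$. Lemma 2 with $\Theta=k$ gives

$$\Big|E\sum_{i\in S}\varphi_{i,0}(g_i)\Big|\lesssim\sqrt\Gamma\,\sqrt{\alpha hd+h\Lambda R}. \tag{14}$$

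*Step 3: locating the large values.* Fix $s\in[\sqrt h,1]$. Draw an independent vector $Z\sim N(0,\nu^2\mathbf G)$, with $\nu^2=s^2/(96\kappa h\Lambda)$. Since $\gamma_i\le\kappa h$, one has $P(|Z_i|>s/4)\le2h^3$. Let

$$\mathcal B=\{i:|\tilde\rho_i+Z_i|>s/2\}.$$

Given $(\mathbf y,S,k)$, the divergence of the law of $(\tilde\rho_i+Z_i)_i$ from that of $Z$ is at most $\|\tilde\rho\|^2/(2\nu^2)$. Use the law of $\{i:|Z_i|>s/2\}$ as the reference law for $\mathcal B$. By the chain rule and data processing, $(k,\mathcal B)$ has cost at most $\mathcal I_0+c\,h\Lambda R/s^2$. Also,

$$E\sum_{i\in\mathcal B}\gamma_i\le\sum_i\gamma_i\big(P(|\tilde\rho_i|>s/4)+2h^3\big)\lesssim hR/s^2+h^3d .$$

Lemma 2, applied to the functions $1\{i\in\mathcal B\}\varphi_{i,s}$, yields

$$\Big|E\sum_{i\in S\cap\mathcal B}\varphi_{i,s}(g_i)\Big|\lesssim\sqrt\Gamma\,\Big(\frac{\sqrt{h\Lambda R}}s+\sqrt{h^3d}\Big). \tag{15}$$

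If $i\notin\mathcal B$ and $\varphi_{i,s}(g_i)\ne0$, then $|g_i|>s$, and either $|u_i^{in}|>s/4$ or $|Z_i|>s/4$. The variable $u_i^{in}=\sum_jG_{ij}\xi_j1\{j\in S\}$ is a sum of independent centered terms, and $G_{ij}^2\le\gamma_i\gamma_j\lesssim\alpha\gamma_i$. By Rosenthal's inequality and (2),

$$E|u_i^{in}|^{32}\lesssim(\alpha\gamma_i)^{16}+\alpha\sum_j|G_{ij}|^{32}\lesssim(\alpha\gamma_i)^{16}.$$

Hence $P(|u_i^{in}|>s/4)\lesssim\alpha^{16}(\gamma_i/h)^{16}\lesssim h^3\gamma_i$. Using the independence of $Z$ and $g$, the Cauchy–Schwarz inequality and (2),

$$E\sum_{i\in S\setminus\mathcal B}|\varphi_{i,s}(g_i)|\le E\sum_i|g_i|1\{|u_i^{in}|>s/4\}+\frac{2h^3}sE\sum_ig_i^2\lesssim\sqrt{\Gamma h^3d}+h^2\Gamma .$$

This is at most a constant times the right side of (15). Thus (15) also holds for the sum over all of $S$.

*Step 4: summation.* Integrate this bound over $s$, and add (13) and (14). By (12),

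$$\alpha\Big|E\sum_ie_i\Big|\lesssim\big(\sqrt{\alpha d}+\sqrt R\big)\big(\sqrt{\alpha hd}+\Lambda^{3/2}\sqrt{hR}\big).$$

Since $\alpha=h^{1/4}$,

$$\Big|E\sum_ie_i\Big|\lesssim\sqrt h\,d+\Lambda^{3/2}h^{3/8}\sqrt{dR}+\Lambda^{3/2}h^{1/4}R\lesssim\sqrt h\,d+\Lambda^3h^{1/4}R .$$

The proposition follows from $\Lambda^3h^{1/4}\lesssim h^{1/8}$. ■
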